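# On Transportation of Mini-batches along Loops: Bi-Lipschitz Optimal Maps in Near-Linear Time in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch optimal transport replaces a problem on $n$ points by many problems on $m$ points. When the mini-batches are drawn uniformly, reaching the accuracy of full optimal transport takes about $n^2$ cost entries, even if the mini-batches are coupled hierarchically. We show that a different shape of mini-batch removes this obstacle.

We consider the quadratic cost in a fixed dimension $N\ge2$, a source density bounded above and below on a known convex body, and a bi-Lipschitz optimal map. Our scheme, *Loop-OT*, keeps one matching and repeatedly re-matches mini-batches placed along the sides of random triangles at all scales. For $m$ up to order $(n/\log n)^{1/N}$, and from any initial matching, $O(n\log^3m)$ mini-batches of size at most $m$ give mean squared error $O(m^{-2}\log^4m)$. The exponent of $m$ does not depend on the dimension. For worst-case inputs and starts, no scheme that descends by re-matching $m$ pairs at a time can improve it. With the largest allowed $m$, a fast version of the scheme attains the minimax rate $n^{-2/N}$, up to logarithms, in expected time $O(n\log^4n)$.

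## 1. Introduction

Optimal transport (OT) between two samples of size $n$ involves an $n\times n$ cost matrix. Mini-batch OT (m-OT) avoids this matrix by averaging the solutions of small subproblems (Sommerfeld et al., 2019; Fatras et al., 2020). Nguyen et al. (2022) observed that averaging ignores how the mini-batches relate to each other. They proposed the BoMb-OT, which couples the mini-batches through a second transport problem. Their aim was a plan close to the full OT plan, built only from small problems. This raises two questions: how small can the problems be, and how much work is needed in total?

There is a natural benchmark. When the optimal map is bi-Lipschitz, full OT recovers it with mean squared error $n^{-2/N}$, up to logarithms, and this exponent is minimax optimal (Hütter & Rigollet, 2021; Manole et al., 2024). Earlier work on reaching such accuracy cheaply follows two lines.

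The first line keeps a global problem and makes it sparse or structured. Rounding to a grid, and combining the network of Auricchio et al. (2018) with the flow algorithm of Chen et al. (2022), takes time $n^{1+1/N+o(1)}$. Berman (2020) obtains a similar exponent for the Sinkhorn algorithm with smooth densities on the torus. Multiscale and low-rank refinement methods scale very well in practice, and some certify their output (Schmitzer, 2016; Halmos et al., 2025; Xia et al., 2026; MuMOT, 2026). We do not know of a proof that any of them reaches the benchmark in time $n\,\mathrm{polylog}\,n$.

The second line improves a current plan through small exchanges, as in pairwise swapping (Puccetti, 2017) and domain decomposition. Such methods can freeze at a plan that contains a rotation (Bonafini et al., 2023). Medina & Schmitzer (2024) add a global flow problem to remove the rotation. Chambolle & Hertrich (2026) study the related non-optimal limit points of reflow with mini-batch OT.

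We show that small exchanges alone suffice, provided the mini-batches follow closed curves.

**Contribution:** All results concern the quadratic cost in a fixed dimension $N\ge2$.

1. We introduce Loop-OT and prove that it converges geometrically to an error of order $m^{-2}\log^4m$ plus an approximation term. The source points must be evenly spread over a convex body at scale $1/m$. The approximation term measures how far the target points are from the image of the source under a bi-Lipschitz optimal map.

2. We prove two lower bounds. Any descent scheme with mini-batches of size $m$ can be stuck at error of order $m^{-2}$. Uniformly drawn mini-batches need about $n^2$ cost entries to reach the benchmark, even when they are iterated.

3. For a source density bounded above and below on a known convex body, and a bi-Lipschitz optimal map, we reach the benchmark up to logarithms. The mini-batches have size $O(n^{1/N})$, the memory is $O(n)$, and the expected time is $O(n\log^4n)$.

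Several ideas come from elsewhere. Removing the curl of a map in order to reach the optimal one goes back to Angenent et al. (2003). Archer & Kleinberg (2014) showed that, on convex domains, monotonicity and vanishing circulation together give cyclical monotonicity. Our main inequality is a quantitative form of that principle. Kelner et al. (2013) solve Laplacian systems in near-linear time by random cycle updates, and Loop-OT is an analogue of their method for permutations.

**Organization:** Section 2 gives the background. Section 3 defines Loop-OT and states the convergence theorem and the lower bounds. Section 4 applies them to map estimation, and Section 5 discusses limitations. The proofs are in Appendix A.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $B(x,R)$ for a closed ball, and $[n]=\{1,\dots,n\}$. The set $\Omega\subset\mathbb R^N$ is compact and convex, with nonempty interior and diameter at most $1$. The source points are $x_1,\dots,x_n\in\Omega$ and the target points are $y_1,\dots,y_n\in\mathbb R^N$. Their empirical measures are $\mu_n$ and $\nu_n$. The positive constants $c,C$ may change from line to line. They depend only on $N$, $\Omega$ and the parameters $\alpha,\beta,\Lambda,\Lambda_0$ introduced below.

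## 2. Background on mini-batch optimal transport

### 2.1 Optimal matchings and regular maps

A matching is a permutation $\sigma$ of $[n]$, which pairs $x_i$ with $y_{\sigma(i)}$. We measure its quality by its cost and by its distance from a map $T$:
$$
\mathrm{gap}(\sigma)=\frac1n\sum_i|x_i-y_{\sigma(i)}|^2-W_2^2(\mu_n,\nu_n),
\qquad
\mathrm{err}_T(\sigma)=\frac1n\sum_i|y_{\sigma(i)}-T(x_i)|^2 .
$$
Here $W_2$ is the quadratic Wasserstein distance.

**Definition 2.1 (Regular map).** A map $T:\Omega\to\mathbb R^N$ is *regular* if it is $\beta$-Lipschitz and $T=\nabla\phi$ for an $\alpha$-strongly convex function $\phi$, where $0<\alpha\le\beta$.

A regular map is bi-Lipschitz, and it is the optimal map from any $\mu$ on $\Omega$ to $T_\#\mu$.

**Definition 2.2 (Sampling model).** The measure $\mu$ has a density on $\Omega$ with values in $[1/\Lambda_0,\Lambda_0]$, and $\nu=T_\#\mu$ for a regular map $T$. The $x_i$ are i.i.d. from $\mu$ and the $y_j$ are i.i.d. from $\nu$. The two samples need not be independent of each other.

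### 2.2 Mini-batch optimal transport

The m-OT and the BoMb-OT both draw $k$ mini-batches of size $m$ from each sample and solve the $k^2$ resulting problems. The m-OT averages the $k^2$ plans. The BoMb-OT weights them by an optimal coupling for the $k\times k$ matrix of their costs.

**Issues of uniform mini-batches:** Consider the sampling model with independent samples. A given target lies within distance $\epsilon$ of $T(x_i)$ with probability at most $C\epsilon^N$. The nearest of $q$ targets is therefore at mean squared distance at least $cq^{-2/N}$. Hence the m-OT plan has error at least $cm^{-2/N}$, and the BoMb-OT plan has error at least $c(km)^{-2/N}$. To reach $n^{-2/N}$, either scheme needs $k^2m^2\ge cn^2$ cost entries.

## 3. Optimal Transport with Loop Mini-batches

### 3.1 Definition of Loop-OT and its properties

The intuition is as follows. Points that fill a volume are $m^{-1/N}$ apart, whereas points along a curve are $1/m$ apart. Suppose that a matching differs from the optimal one by a rotation of small angle $\epsilon$. Shifting the targets by one place around a loop of about $1/\epsilon$ points then saves about $\epsilon^2$ per point. This saving is proportional to the gap. Rotations can occur at every scale, so we use a hierarchy of loops.

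Let $m=2^J\ge8$ and $h=1/m$. Partition $\mathbb R^N$ into a grid of half-open cubes of diameter $h$, called *tiles*. Each tile $Q$ that meets $\Omega$ has a *list*
$$
L_Q=\{i:\operatorname{dist}(x_i,Q)\le h\}.
$$
The source is called *$\Lambda$-spread* if each of these lists satisfies
$$
\Lambda^{-1}nh^N\le|L_Q|\le\Lambda nh^N .
$$

**Definition 3.1 (Loop mini-batch).** A loop mini-batch is drawn in three steps.

1. Independently draw a uniform center $i\in[n]$, a uniform radius $R\in\{2,1,\frac12,\dots,2h\}$, and a number $K\in\{1,2,4,\dots,m/4\}$ with probability proportional to $1/K$.
2. Draw $a,b,c$ independently and uniformly from $\Omega\cap B(x_i,R)$, and draw $u$ uniformly from $[0,1)$. Let $\gamma$ be the path of period $3$ that is affine between integers, with $\gamma(0)=a$, $\gamma(1)=b$ and $\gamma(2)=c$. Put $p_l=\gamma((u+l)/K)$ for $0\le l<3K$.
3. For each tile that contains $a$ or some $p_l$, draw one uniform representative from its list. Let $i_*$ represent the tile of $a$, and let $i_l$ represent the tile of $p_l$.

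The mini-batch is $\{i,i_*,i_0,\dots,i_{3K-1}\}$. It has at most $m$ elements. We set $i_{3K}=i_0$.

The law of a mini-batch depends only on $\Omega$, $m$ and the source points.

A *re-matching* of a mini-batch is a permutation $\tau$ of it, which hands the target of $x_k$ to $x_{\tau(k)}$. Its *gain* is
$$
g=\sum_k\langle y_{\sigma(k)},x_{\tau(k)}-x_k\rangle .
$$
It lowers the gap by exactly $2g/n$.

**Proposition 3.2 (Fast re-matching).** There is a constant $D=D(N)$ such that, for every matching and every loop mini-batch, one can find in time $O(K)$ a re-matching with
$$
g\ge\max\Big\{0,\ \ \langle y_{\sigma(i)}-y_{\sigma(i_*)},x_{i_*}-x_i\rangle,\ \ \frac1D\sum_{l<3K}\langle y_{\sigma(i_l)},x_{i_{l+1}}-x_{i_l}\rangle\Big\}.\tag{1}
$$

**Definition 3.3 (Loop-OT).** Start from any matching $\sigma_0$. To obtain $\sigma_{t+1}$ from $\sigma_t$, draw a fresh loop mini-batch and re-match it. The *exact version* solves the OT problem between the sources in the mini-batch and their current targets. The *fast version* uses Proposition 3.2.

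Both versions satisfy (1). Every iterate is a coupling of $\mu_n$ and $\nu_n$ with exact marginals.

**Computational complexity of Loop-OT:** We count arithmetic operations, rounding, array accesses, random draws and membership tests for $\Omega$ at unit cost. For a spread source there are $O(n)$ tiles, and the lists take $O(n)$ time and memory. Rejection sampling produces $a,b,c$ in constant expected time. Long loops are rare, since $\mathbb EK=O(\log m)$ and $\mathbb EK^3=O(m^2)$. A step therefore takes expected time $O(\log m)$ in the fast version, and $O(m^2)$ in the exact version with a cubic solver.

### 3.2 Approximation of the full optimal transport

**Theorem 3.4 (Convergence of Loop-OT).** Assume that the source is $\Lambda$-spread. Let the target points be arbitrary, let $T$ be any regular map, and put
$$
F=\frac{\log^4m}{m^2}+W_2^2(T_\#\mu_n,\nu_n).
$$
For either version of Loop-OT, every $\sigma_0$ and every $t\ge0$,
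$$
\mathbb E\,\mathrm{gap}(\sigma_t)\le\exp\Big(-\frac{ct}{n\log^2m}\Big)\mathrm{gap}(\sigma_0)+CF .
$$
Moreover, $\mathrm{err}_T(\sigma)\le C(\mathrm{gap}(\sigma)+F)$ for every matching $\sigma$.

The proof is in Appendix A.2. The expectation is over the mini-batches only, and the algorithm does not use $T$, $\alpha$, $\beta$ or $\Lambda$. The theorem also shows that a matching which no exchange of $m$ pairs improves has gap at most $CF$.

The next result concerns the size of the mini-batches and the way they are drawn.

**Theorem 3.5 (Lower bounds).**

(i) Let $\mu$ be uniform on $\Omega$, let $m\ge2$, and assume $W_2(\mu_n,\mu)\le c/m$. There are target points with $W_2(\mu_n,\nu_n)\le3W_2(\mu_n,\mu)$, and a matching with gap at least $c/m^2$, such that no re-matching of at most $m$ pairs has positive gain.

(ii) Consider the sampling model with independent samples. Start from the identity matching. Re-match, in any way, successive mini-batches of prescribed sizes $m_1,\dots,m_t$, each drawn uniformly and independently of the data and the past. The final matching satisfies
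$$
\mathbb E\,\mathrm{err}_T\ge c\Big(1+\frac1n\sum_sm_s^2\Big)^{-2/N}.
$$

The proof is in Appendix A.3. Take $T=\mathrm{id}$ and let $n\to\infty$ in part (i). This shows that the first term of $F$ is optimal up to logarithms for every descent scheme, however it chooses its mini-batches. Part (i) is a worst-case statement, since its targets and its initial matching are built from the source. It adapts the classical example of rotations that are cyclically monotone only up to a finite order (Asplund, 1970).

## 4. Application to the estimation of transport maps

Given a matching $\sigma$, define $\widehat T(z)$ as the average of $y_{\sigma(k)}$ over the list of the tile that contains $z$. If some list is empty, we return $\sigma_0$ and $\widehat T\equiv y_1$.

**Corollary 4.1 (Nearly minimax accuracy in near-linear time).** In the sampling model, let $m$ be a power of two with $8\le m\le c(n/\log n)^{1/N}$. For either version, any initial matching, and $t\ge Cn\log^3m$,
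$$
\mathbb E\Big[\mathrm{gap}(\sigma_t)+\mathrm{err}_T(\sigma_t)+\|\widehat T-T\|^2_{L^2(\mu)}\Big]\le C\,\frac{\log^4m}{m^2}.
$$
For the largest allowed $m$, the right side is at most $Cn^{-2/N}\log^5n$. The fast version then runs in expected time $O(n\log^4n)$ with $O(n)$ memory.

The proof is in Appendix A.4. The table compares what is needed to reach error $n^{-2/N}$ in the sampling model with independent samples. It ignores logarithms, and its first three rows are lower bounds.

| Scheme | Size of subproblems | Total work |
|---|---|---|
| m-OT | $m\gtrsim n$ | $n^2$ cost entries |
| BoMb-OT | $km\gtrsim n$ | $n^2$ cost entries |
| Iterated uniform mini-batches | any | $n^2$ cost entries |
| Loop-OT, exact version | $n^{1/N}$ | $n^{1+2/N}$ operations |
| Loop-OT, fast version | $n^{1/N}$ | $n$ operations |

## 5. Conclusion

For regular quadratic problems in a fixed dimension, loop mini-batches of size about $n^{1/N}$ give the accuracy of full OT, up to logarithms, in near-linear time. No global transport problem is solved.

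The constants in our proof grow at least exponentially with $N$, and they deteriorate with $\beta/\alpha$. The results therefore give no useful guarantee for high-dimensional data such as raw images. We have not run experiments. Removing the logarithms, and treating nonconvex supports or discontinuous maps, remain open.

# Supplement

## A. Proofs

### A.1 Proof of Proposition 3.2

An index belongs to at most $D_0=D_0(N)$ lists. Tiles are convex, so the points $p_l$ of one side that lie in a given tile are consecutive. Each index therefore occurs in the sequence $(i_l)$ in at most $3D_0$ runs.

Form the directed multigraph with arcs $i_l\to i_{l+1}$, and delete its self-loops. At each vertex the in-degree equals the out-degree, and both are at most $3D_0$. Let $D$ be the least power of two with $D\ge3D_0$. Add self-loops until all these degrees equal $D$. Placing tails on the left and heads on the right gives a $D$-regular bipartite multigraph.

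Color the edges alternately along an Euler tour of each component. This splits the graph into two regular graphs of half the degree (Gabow, 1976). After $\log_2D$ rounds we have $D$ permutations, obtained in time $O(K)$.

Self-loops contribute no gain, so the gains of these permutations add up to the sum in (1). The best among these permutations, the transposition of $i$ and $i_*$, and the identity satisfies (1). ∎

### A.2 Proof of Theorem 3.4

Fix the current matching, and relabel the targets so that $x_i$ is matched to $y_i$. Put $W=W_2(T_\#\mu_n,\nu_n)$, and let $\bar g$ be the expected gain of one step. The main task is to prove
$$
\mathrm{gap}\le C\big(J^2\bar g+W^2+J^4h^2\big).\tag{2}
$$
We build a potential from line integrals of the error field. The loops show that these integrals depend little on the path. The swaps show that the potential increases from the current position of a target to its correct position. These increments sum to zero, which forces the errors to be small.

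#### Step 1: A reference matching

Choose a permutation $\omega$ such that $d_i=|y_i-T(x_{\omega(i)})|$ satisfies $\frac1n\sum_id_i^2=W^2$. Define
$$
e_i=y_i-T(x_i),\qquad
S=\frac1n\sum_i|x_i-x_{\omega(i)}|^2,\qquad
\Psi_i(z)=\phi(z)-\langle y_i,z\rangle .
$$
Strong convexity, smoothness and Young's inequality give, for $z,z'\in\Omega$,
$$
\frac\alpha4|z-z'|^2-\frac{|T(z')-y_i|^2}{\alpha}
\le\Psi_i(z)-\Psi_i(z')
\le\beta|z-z'|^2+\frac{|T(z')-y_i|^2}{2\beta}.\tag{3}
$$

**Lemma A.1.** We have
$$
\mathrm{gap}\le C(S+W^2),\qquad S\le C(\mathrm{gap}+W^2),\qquad \mathrm{err}_T\le C(S+W^2).
$$

*Proof.* The reference matching pairs $y_i$ with $x_{\omega(i)}$. Let $V$ be half the difference between the cost of the current matching and that of the reference matching. The values of $\phi$ cancel in the sum, so
$$
V=\frac1n\sum_i\big[\Psi_i(x_i)-\Psi_i(x_{\omega(i)})\big].
$$
By (3), $\frac\alpha4S-W^2/\alpha\le V\le\beta S+W^2/(2\beta)$.

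Let $V^*$ be the same quantity for an optimal matching, with the same reference. The same lower bound gives $-W^2/\alpha\le V^*\le0$. Since $\mathrm{gap}=2(V-V^*)$, the first two claims follow. The third follows from $|e_i|\le d_i+\beta|x_i-x_{\omega(i)}|$. ∎

#### Step 2: The error field

For $z\in\Omega$, let $L(z)$ be the list of its tile. Then $|x_k-z|\le2h$ for all $k\in L(z)$. Let $e(z)$ and $\bar e(z)$ be the averages of $e_k$ and $|e_k|$ over $L(z)$. Set $\bar e=0$ outside $\Omega$, and define
$$
M_i=\sup_{R\ge h}R^{-N}\int_{B(x_i,R)}\bar e(z)\,dz .
$$

**Lemma A.2.** We have $\int\bar e^2\le C\,\mathrm{err}_T$ and $\frac1n\sum_iM_i^2\le C\,\mathrm{err}_T$.

*Proof.* By Jensen's inequality and the spread condition,
$$
\int\bar e^2\le\sum_Q\frac{h^N}{|L_Q|}\sum_{k\in L_Q}|e_k|^2\le\Lambda D_0\,\mathrm{err}_T .
$$
Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^2(\mathbb R^N)$ (Stein, 1970, Chapter I). If $z$ lies in the tile of $x_i$ and $R\ge h$, then $B(x_i,R)\subset B(z,2R)$. Hence $M_i\le C\mathcal M\bar e(z)$ throughout that tile. A tile has volume $ch^N$ and contains at most $\Lambda nh^N$ source points. Thus $\frac1n\sum_iM_i^2\le C\int(\mathcal M\bar e)^2\le C\int\bar e^2$. ∎

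We shall use two elementary facts.

- **(V)** For $x\in\Omega$ and $0<R\le2$, the volume of $\Omega\cap B(x,R)$ lies between $cR^N$ and $CR^N$. Indeed, this set contains $x+\frac R2(\Omega-x)$.
- **(D)** If $Z,Z'$ are independent with densities at most $\rho,\rho'$, then $(1-s)Z+sZ'$ has density at most $\min\{(1-s)^{-N}\rho,\ s^{-N}\rho'\}$ for $0\le s\le1$.

#### Step 3: Loops control the circulation

For $a,b,c\in\Omega$, define
$$
I(a,b)=\int_0^1\langle e(a+s(b-a)),b-a\rangle\,ds,
\qquad
\mathrm{circ}(a,b,c)=I(a,b)+I(b,c)+I(c,a).
$$
Both functions change sign when two arguments are exchanged. When an argument is a probability measure, we integrate over it, independently of the other arguments.

Let $U_R$ be the uniform law on $\Omega\cap B(x_i,R)$. Let $\kappa_R(i)$ be the mean of $|\mathrm{circ}(a,b,c)|$ under $U_R^{\otimes3}$. Let $G_{R,K}(i)$ be the expected gain of a step given $(i,R,K)$.

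**Lemma A.3.** For all $i,R,K$ allowed in Definition 3.1,
$$
\kappa_R(i)\le C\Big[G_{R,K}(i)+\frac{R^2}K+Kh^2+\Big(\frac RK+Kh\Big)M_i\Big].
$$

*Proof.* Put $\Delta_l=x_{i_{l+1}}-x_{i_l}$ and $s_l=(u+l)/K$. Smoothness gives
$$
\langle T(x_{i_l}),\Delta_l\rangle\ge\phi(x_{i_{l+1}})-\phi(x_{i_l})-\tfrac\beta2|\Delta_l|^2 .
$$
Summing around the loop and using (1), we get
$$
\sum_l\langle e_{i_l},\Delta_l\rangle\le Dg+\frac\beta2\sum_l|\Delta_l|^2 .
$$

The sides of the triangle have length at most $2R$. Hence $|\Delta_l|\le2R/K+4h$, and
$$
\Big|\Delta_l-\frac{\gamma'(s_l)}K\Big|\le\epsilon_l:=4h+\frac{4R}K\,\mathbf 1\{K\text{ divides }l+1\}.
$$
The indicator marks the three steps that turn a corner.

Fix $a,b,c$, and average over $u$ and the representatives. The mean of $\sum_l\langle e_{i_l},\gamma'(s_l)/K\rangle$ is exactly $\mathrm{circ}(a,b,c)$. Therefore
$$
\mathrm{circ}(a,b,c)\le\mathbb E\Big[Dg+\sum_l\epsilon_l\,\bar e(p_l)\ \Big|\ a,b,c\Big]+C\Big(\frac{R^2}K+Kh^2\Big).
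$$
The right side is nonnegative, so it also bounds the positive part of the left side. By symmetry, $\kappa_R(i)$ is twice the mean of that positive part.

For fixed $u$, facts (V) and (D) show that $p_l$ lies in $B(x_i,R)$ and has density at most $CR^{-N}$. Hence $\mathbb E\bar e(p_l)\le CM_i$. Finally, $\sum_l\epsilon_l=12(Kh+R/K)$. ∎

#### Step 4: A multiscale potential

For $x\in\Omega$, let $P_0(x)$ be the uniform law on $\Omega$. For $1\le j\le J$, let $P_j(x)$ be the probability measure on $\Omega$ with density proportional to $(1-2^j|z-x|)_+$.

By (V), the normalizing constant is comparable to $2^{-jN}$. Moving $x$ to $x'$ changes the unnormalized density by at most $2^j|x-x'|$, on a set of volume at most $C2^{-jN}$. The densities therefore satisfy the pointwise bounds
$$
P_j(x)\le C2^{jN},\qquad|P_j(x)-P_j(x')|\le C2^{jN}\,2^j|x-x'| .\tag{4}
$$
Define
$$
w_\ell(x)=\sum_{0\le j<\ell}I\big(P_j(x),P_{j+1}(x)\big),\qquad w=w_J .
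$$
At $x=x_i$, the $j$-th term integrates along segments inside $B(x_i,2^{-j})$. By (4) and (D), its absolute value is at most $C2^{-j}M_i$. Hence
$$
|w(x_i)-w_\ell(x_i)|\le C2^{-\ell}M_i\qquad(0\le\ell\le J).\tag{5}
$$

We now introduce the parameters. Let $\theta\le\frac12$ be a power of two, and put $\theta'=\theta^{2N+2}$. Let $0<\eta\le\theta'$. Both $\theta$ and $\eta$ will be fixed in Step 6. Until then, $C$ depends on neither of them, and $C_\theta$ may depend on $\theta$ but not on $\eta$.

Let $\delta$ be the power of two in $(\eta/(2J),\eta/J]$, and put $r_0=h/\delta^2$. If $r_0>1$, then $S\le1\le16\eta^{-4}J^4h^2$, and (2) follows from Lemma A.1. So assume $r_0\le1$.

For the rest of this step and the next, fix $i$ and write $x=x_i$ and $x'=x_{\omega(i)}$. Let $r=r_i$ be the least power of two with $r\ge\max\{|x-x'|,r_0\}$. Then
$$
r\le1,\qquad h\le\delta^2r\le\theta'r,\qquad r^2\le4|x-x'|^2+r_0^2 .\tag{6}
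$$
Define levels $1\le\ell'\le\ell\le J$ by $2^{-\ell'}=\theta r$ and $2^{-\ell}=\theta'r$. We shall bound
$$
H_i=I\big(P_\ell(x),P_{\ell'}(x')\big)
$$
from above and from below. In what follows, sums over $R$ run over powers of two.

**Lemma A.4.**
$$
H_i\le w(x')-w(x)+C\theta r\,(M_i+M_{\omega(i)})+C_\theta\sum_{r\le R\le1}\frac rR\,\kappa_{2R}(i).
$$

*Proof.* Write $P_j=P_j(x)$ and $P'_j=P_{\min(j,\ell')}(x')$. By antisymmetry,
$$
\begin{aligned}
&\mathrm{circ}(P_{j+1},P'_{j+1},P'_j)+\mathrm{circ}(P'_j,P_j,P_{j+1})\\
&\qquad=I(P_{j+1},P'_{j+1})-I(P_j,P'_j)-I(P'_j,P'_{j+1})+I(P_j,P_{j+1}).
\end{aligned}
$$
We have $P_0=P_0'$, and $I(P,P)=0$ for every $P$. Summed over $0\le j<\ell$, the right sides therefore give $H_i-w_{\ell'}(x')+w_\ell(x)$. We now bound the left sides.

Suppose first that $R=2^{-j}\ge r$. Then $j+1\le\ell'$, and all four measures are supported in $B(x,2R)$. By (4), each of them is at most $CU_{2R}$, and
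$$
|P_j-P'_j|+|P_{j+1}-P'_{j+1}|\le C\frac rR\,U_{2R}.
$$
For any probability measures $P,P',P''$, we have $\mathrm{circ}(P,P,P'')=0$. Consequently,
$$
|\mathrm{circ}(P,P',P'')|\le\iiint|\mathrm{circ}(a,b,c)|\,dP(a)\,d|P'-P|(b)\,dP''(c).
$$
This level thus contributes at most $C\frac rR\kappa_{2R}(i)$.

There are at most $\log_2(1/\theta')$ other levels. At each of them, all four measures are at most $C_\theta U_{2r}$. Together these levels contribute at most $C_\theta\kappa_{2r}(i)$.

Applying (5) at $x$ and at $x'$ finishes the proof. ∎

#### Step 5: Swaps give a lower bound

**Lemma A.5.**
$$
H_i\ge\frac\alpha8|x-x'|^2-Cd_i^2-C\theta r\,(r+|e_i|+M_i)-C_\theta G_{2r,1}(i).
$$

*Proof.* Draw $A\sim P_\ell(x)$ and $A'\sim P_{\ell'}(x')$ independently. Put
$$
v=A'-A,\qquad z_s=A+sv,\qquad f(z)=T(z)+e(z)-y_i .
$$
Then $|v|\le2r$, and $z_s\in\Omega\cap B(x,2r)$ for $0\le s\le1$. Since $\nabla\Psi_i=T-y_i$,
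$$
I(A,A')=\Psi_i(A)-\Psi_i(A')+\int_0^1\langle f(z_s),v\rangle\,ds.\tag{7}
$$
We have $|v|\ge|x-x'|-2\theta r$ and $|T(A')-y_i|\le d_i+\beta\theta r$. Hence (3) gives
$$
\Psi_i(A)-\Psi_i(A')\ge\frac\alpha8|x-x'|^2-Cd_i^2-C\theta^2r^2.\tag{8}
$$

It remains to bound the integral in (7). Let $\psi(z)$ be the average of $\langle y_i-y_k,x_k-x\rangle_+$ over $k\in L(z)$. The swap term in (1) gives
$$
\int\psi\,dU_{2r}\le G_{2r,1}(i).\tag{9}
$$
For $k\in L(z_s)$, put $f_k=T(z_s)+e_k-y_i$. The average of $f_k$ over the list is $f(z_s)$. By (6),
$$
|f_k|\le2\beta r+|e_i|+|e_k|,\qquad
|y_k-y_i-f_k|\le2\beta\theta'r,\qquad
|x_k-x-sv|\le3\theta'r .
$$
Substitute these approximations into $\langle y_k-y_i,x_k-x\rangle$ and average over $k$. Writing $\xi_s=r+|e_i|+\bar e(z_s)$, we obtain
$$
s\langle f(z_s),v\rangle\ge-\psi(z_s)-C\theta'r\,\xi_s .
$$
Use this bound for $s\ge\sqrt{\theta'}$. For smaller $s$, use $|\langle f(z_s),v\rangle|\le Cr\xi_s$. This gives
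$$
\mathbb E\int_0^1\langle f(z_s),v\rangle\,ds
\ge-\frac1{\sqrt{\theta'}}\sup_s\mathbb E\psi(z_s)-C\sqrt{\theta'}\,r\sup_s\mathbb E\xi_s.\tag{10}
$$

By (4) and (D), the law of $z_s$ is at most $C_\theta U_{2r}$. Thus (9) gives $\mathbb E\psi(z_s)\le C_\theta G_{2r,1}(i)$.

To bound $\mathbb E\bar e(z_s)$, we distinguish two cases.

- If $s\ge\theta'$, then $z_s\in B(x,3sr)$, and its density is at most $C(s\theta r)^{-N}$.
- If $s<\theta'$, then $z_s\in B(x,3\theta'r)$, and its density is at most $C(\theta'r)^{-N}$.

Both radii are at least $h$, so in both cases $\mathbb E\bar e(z_s)\le C\theta^{-N}M_i$. Our choice of $\theta'$ gives $\sqrt{\theta'}\,\theta^{-N}=\theta$. The lemma now follows from (7), (8) and (10). ∎

#### Step 6: Conclusion

For each $R$ in Lemma A.4, apply Lemma A.3 with radius $2R$ and $K=R/(\delta r)$. This $K$ is allowed, because it is a power of two and
$$
\frac1\delta\le K\le\frac1{\delta r_0}=\delta m\le\frac m4 .
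$$
Using $h\le\delta^2r$ and $1/K\le\delta$, we find
$$
\begin{aligned}
\frac rR\,\kappa_{2R}(i)
&\le C\Big[\frac{G_{2R,K}(i)}{\delta K}+\delta r^2+\frac{h^2}\delta+\Big(\frac rK+\frac h\delta\Big)M_i\Big]\\
&\le C\Big[\frac{G_{2R,K}(i)}{\delta K}+\delta r(r+M_i)\Big].
\end{aligned}
$$
There are at most $J+1$ values of $R$, and $(J+1)\delta\le2\eta$.

Put $\Gamma_i=\sum_{R,K}G_{R,K}(i)/K$, where the sum is over all pairs allowed in Definition 3.1. Lemmas A.4 and A.5 give
$$
\begin{aligned}
\frac\alpha8|x_i-x_{\omega(i)}|^2\le{}&w(x_{\omega(i)})-w(x_i)+Cd_i^2+\frac{C_\theta}\delta\,\Gamma_i\\
&+(C\theta+C_\theta\eta)\,r_i\big(r_i+|e_i|+M_i+M_{\omega(i)}\big).
\end{aligned}
$$

Now average over $i$. The function $w$ does not depend on $i$, and $\omega$ is a permutation, so the terms in $w$ cancel. Since $\sum_K1/K\le2$, the sampling rule gives $\frac1n\sum_i\Gamma_i\le2(J+1)\bar g$. For the last term we use the Cauchy–Schwarz inequality, (6), and Lemmas A.1 and A.2. The result is
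$$
\frac\alpha8S\le CW^2+\frac{C_\theta J}{\delta}\,\bar g+(C\theta+C_\theta\eta)(S+W^2+r_0^2).
$$

Choose first $\theta$ and then $\eta$ so that $C\theta+C_\theta\eta\le\alpha/16$. These choices depend only on $N,\Omega,\Lambda,\alpha,\beta$. Then $1/\delta\le CJ$ and $r_0\le CJ^2h$, so
$$
S\le C\big(J^2\bar g+W^2+J^4h^2\big).
$$
Together with Lemma A.1, this proves (2).

Inequality (2) holds for every matching, and one step lowers the gap by $2\bar g/n$ in expectation. For some $c\in(0,1]$ and $\lambda=c/(nJ^2)$, we therefore have
$$
\mathbb E\,\mathrm{gap}(\sigma_{t+1})\le(1-\lambda)\,\mathbb E\,\mathrm{gap}(\sigma_t)+\lambda CF .
$$
Iterating proves the first assertion of the theorem. The second assertion follows from Lemma A.1. ∎

### A.3 Proof of Theorem 3.5

**(i)** Fix a ball $B(z_0,\rho)\subset\Omega$. Let $\Phi$ rotate each point $z$ about $z_0$, in the first two coordinates, through the angle $\epsilon(\rho-|z-z_0|)_+$. This map rotates each sphere around $z_0$ rigidly, so it preserves $\mu$.

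Put $u=\Phi-\mathrm{id}$. For $0<\epsilon\le1$, we have $\mathrm{Lip}(u)\le C\epsilon$ and $\|u\|_{L^2(\mu)}\ge c\epsilon$. Choose $\epsilon$ so that $\mathrm{Lip}(u)\le1/(4m)$ and $\|u\|_{L^2(\mu)}\ge c_0/m$, for a constant $c_0>0$. Take $y_i=\Phi(x_i)$, together with the identity matching.

Consider a cycle through $k\le m$ source points $z_1,\dots,z_k$, with increments $\Delta_l=z_{l+1}-z_l$. The increments sum to zero, so the gain of the cycle is
$$
\begin{aligned}
\sum_l\langle\Phi(z_l),\Delta_l\rangle
&=-\frac12\sum_l|\Delta_l|^2+\sum_l\langle u(z_l)-u(z_1),\Delta_l\rangle\\
&\le-\frac12\sum_l|\Delta_l|^2+\frac1{4m}\Big(\sum_l|\Delta_l|\Big)^2\le0 .
\end{aligned}
$$
Every re-matching of at most $m$ pairs splits into such cycles. Hence none has positive gain.

Write $\zeta=W_2(\mu_n,\mu)$, and suppose that $\zeta\le c_0/(8m)$. The map $\Phi$ is $2$-Lipschitz and preserves $\mu$, so $W_2(\mu_n,\nu_n)\le3\zeta$. The map $u$ is $1$-Lipschitz, so $\|u\|_{L^2(\mu_n)}\ge c_0/m-\zeta$. Therefore
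$$
\mathrm{gap}\ge(c_0/m-\zeta)^2-9\zeta^2\ge\frac{c_0^2}{2m^2}.
$$

**(ii)** Call a pair $(i,j)$ *close* if $|y_j-T(x_i)|\le\epsilon$. Since $|T(z)-T(z')|\ge\alpha|z-z'|$ and the samples are independent, each pair is close with probability at most $C\epsilon^N$.

Condition on the data and on the past. An unmatched pair $(i,j)$ can become matched at step $s$ only if the mini-batch contains both $i$ and the source currently matched to $y_j$. This has probability at most $m_s^2/n^2$.

The expected number of close pairs in the final matching is therefore at most $C\epsilon^N(n+\sum_sm_s^2)$. Choose $\epsilon$ to make this bound equal to $n/2$. Then $\mathbb E\,\mathrm{err}_T\ge\epsilon^2/2$, which is the claim. ∎

### A.4 Proof of Corollary 4.1

By (V), each $|L_Q|$ is binomial with mean comparable to $nh^N$. If the constant in the bound on $m$ is small enough, this mean exceeds any prescribed multiple of $\log n$. There are $O(n)$ tiles. Chernoff's inequality and a union bound show that the source is $\Lambda$-spread, for some $\Lambda=\Lambda(N,\Omega,\Lambda_0)$, outside an event of probability $C/n$. On that event all three losses are at most $C$, because the targets lie in $T(\Omega)$.

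We use the following result of García Trillos & Slepčev (2015). For a density bounded above and below on a bounded connected Lipschitz domain in dimension $N\ge2$,
$$
W_\infty(\mu_n,\mu)\le Cn^{-1/N}(\log n)^{3/4}
$$
outside an event of probability $O(n^{-2})$. The measure $\nu_n$ has the same law as $T_\#\mu_n$. The triangle inequality therefore gives
$$
\mathbb E\,W_2^2(T_\#\mu_n,\nu_n)\le4\beta^2\,\mathbb E\,W_2^2(\mu_n,\mu)\le Cn^{-2/N}(\log n)^{3/2}.
$$

The function $m^{-2}\log^4m$ is decreasing for $m\ge8$. Throughout the allowed range of $m$, it therefore dominates both this bound and $1/n$, up to a constant. Theorem 3.4, applied conditionally on the data, now gives the bounds on the gap and on $\mathrm{err}_T$.

Next, $|\widehat T(z)-T(z)|\le\bar e(z)+2\beta h$ for $z\in\Omega$. For a spread source, Lemma A.2 gives
$$
\|\widehat T-T\|_{L^2(\mu)}^2\le C(\mathrm{err}_T+h^2).
$$

For the largest allowed $m$, we have $m^{-2}\log^4m\le Cn^{-2/N}(\log n)^{4+2/N}\le Cn^{-2/N}\log^5n$. The fast version takes $O(n\log^3n)$ steps, each of expected cost $O(\log n)$. ∎
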